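\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Sharp sampling thresholds for covariance parameter estimation of Gaussian processes with functional inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian process is observed at $n$ functional inputs, each of which is $\beta$-H\"older and known only at $N$ points. Under increasing-domain asymptotics, we determine how large $N$ must be for the covariance parameters to be estimated as well as with fully known inputs. On a regular grid the condition is $N\gg n^{1/(2\beta)}$, so a vanishing approximation error is not enough. With independent uniform sampling points there is a transition at $\beta=3/4$. For $\beta\ge3/4$, a corrected likelihood estimator has the same normal limit as the exact-input maximum likelihood estimator as soon as $N\gg\ln n$. For $\beta<3/4$, we obtain the minimax rate and an explicit threshold on $N$, of polynomial order in $n$, that is necessary and sufficient for this limit to be attainable. Finally, for $\beta>1/4$, adding on average three suitably drawn points per curve to a grid makes every sequence $N\to\infty$ sufficient. No non-adaptive scheme achieves this for $\beta<1/4$, whereas a two-stage scheme does for every $\beta>0$.
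\end{abstract}

\section{Introduction}

Gaussian processes (GPs) are a standard model for an unknown response in spatial statistics, machine learning and computer experiments \cite{RW,Stein}. Their covariance function is usually selected from a parametric family by maximum likelihood (ML). When the inputs stay at a positive distance from one another, which is the increasing-domain setting, the ML estimator is consistent and asymptotically normal under mild conditions \cite{Bachoc14,MM}.

In many applications an input is a curve, such as a tide or a load profile \cite{Betancourt,MFR}, or a distribution \cite{BGLV}. Reding, L\'opez-Lopera and Bachoc \cite{RLB} extended the increasing-domain theory to functional inputs. They also raised a question that is specific to such inputs. Each of the $n$ curves is recorded at finitely many sites, say $N$. How large must $N$ be for the exact-input theory to remain valid? They showed that the ML estimator computed from reconstructed curves is consistent when the reconstruction error vanishes. Theorem~5.4 of the arXiv version of \cite{RLB} states that the normal limit is preserved under the same assumption on this error. This would allow any $N\to\infty$ on a grid, and any $N\gg\ln n$ with independent random sites.

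That statement requires a rate, because reconstruction biases the score (Example~\ref{ex:counter}). Moreover, the difficulty is not confined to the ML estimator: oscillations that the sites miss change the distances between inputs, and can imitate a change of length-scale. We therefore study the question over all estimators. For $\beta$-H\"older curves the answer is summarized below. In each row, the exact-input normal limit is attained when $N$ is of larger order than the threshold. In the first five rows, no estimator is even uniformly $\sqrt n$-consistent when $N$ is of smaller order.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Sites & Regularity & Minimax rate & Threshold\\
\hline
regular grid & $\beta\le1$ & $n^{-1/2}+N^{-\beta}$ & $n^{1/(2\beta)}$\\
random, common & $\beta\le1$ & $n^{-1/2}+N^{-\beta-1/2}$ & $n^{1/(2\beta+1)}$\\
random, independent & $\beta<1/2$ & $n^{-1/2}+(nN^{2+4\beta})^{-2\beta/(1+4\beta)}$ & $n^{1/(8\beta(1+2\beta))}$\\
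 & $\beta=1/2$ & $n^{-1/2}+(nN^4\ln^2(nN))^{-1/3}$ & $n^{1/8}/\sqrt{\ln n}$\\
 & $1/2<\beta<3/4$ & $n^{-1/2}+(nN^4)^{-2\beta/3}$ & $n^{(3-4\beta)/(16\beta)}$\\
 & $\beta\ge3/4$ & $n^{-1/2}$ & at most $\ln n$\\
grid with probes & $\beta>1/4$ & $n^{-1/2}$ & $1$\\
\hline
\end{tabular}
\end{center}

Our main result, Theorem~\ref{th:main}, concerns independent sites. It shows that the condition $N\gg\ln n$ proposed in \cite{RLB} suffices for some estimator if and only if $\beta\ge3/4$. This exponent has a simple origin. To compare the oscillations of two neighbouring curves on an interval of length $h$, one wants two sites of each curve in that interval. Over the whole sample this happens about $nN^4h^3$ times. The finest visible scale is thus $h=(nN^4)^{-1/3}$, and the finer scales contribute $h^{2\beta}$ to the inner products. For rougher curves, sites outside the interval also matter and the rate changes form. The last row of the table shows that the threshold can be removed by design. For Lipschitz curves, three additional evaluations per curve, on average, turn the requirement $N\gg\sqrt n$ into $N\to\infty$.

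The closest work besides \cite{RLB} deals with approximate covariance matrices \cite{FH} and with vector inputs subject to errors with a specified distribution \cite{CP,WYHW}. Here the curves are unknown and deterministic, and no distribution is assumed for them. In functional data analysis, sampling thresholds that differ between common and independent sites are known for the mean \cite{CY}, and thresholds have recently been obtained for linear regression \cite{YY}. We are not aware of earlier lower bounds, or of optimal estimators, for the present problem.

Several of our tools have classical sources. Corrected scores come from measurement error models \cite{Nakamura}. Higher-order bias correction with a hyperbolic truncation is used in \cite{RLTV}, and randomized truncation in \cite{RG}. Close pairs of random design points are exploited for variance estimation in \cite{SGWH}. Lower bounds by random signs and collisions appear in \cite{Bakhvalov,BR,RTLV}. The exponent $1/4$ is familiar from quadratic functionals \cite{BR}, and a gap between adaptive and non-adaptive sampling is known for computing means \cite{Heinrich}. The two main new ingredients are a weighted estimator of the Haar coefficients far below the typical spacing of the sites (Lemma~\ref{lem:haar}), and a multiscale prior that hides oscillations from noise-free samples while keeping distances deterministic (Lemma~\ref{lem:mask}).

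Section~\ref{sec:model} describes the model and Section~\ref{sec:cond} gives the conditions. Section~\ref{sec:general} introduces the corrected estimator and a general method for lower bounds. Section~\ref{sec:indep} treats independent sites, and Section~\ref{sec:other} treats common and designed sites. Section~\ref{sec:concl} concludes. The lemmas are proved in Appendices~A, B and~C.

\section{Gaussian processes with sampled functional inputs}\label{sec:model}

\subsection{Generalities}

Let $d\ge0$. An input is a pair $z=(x,f)\in\R^d\times L^2([0,1])$, with $\|z\|^2=|x|^2+\int_0^1f^2$. The purely functional case is $d=0$. Let $Y$ be a centered GP with covariance function $F_{\theta_0}(\|z-z'\|^2)$. The parameter set $\Theta\subset\R^p$ is a compact box. The true parameter $\theta_0$ lies in a compact box $\Theta_0$, with non-empty interior, contained in the interior of $\Theta$.

Given inputs $z_i=(x_i,f_i)$, $1\le i\le n$, we write $y=(Y(z_i))_i$, $D_{ij}=\|z_i-z_j\|^2$ and $R_\theta=(F_\theta(D_{ij}))_{i,j}$. The exact-input ML estimator $\wh\theta_n$ minimizes
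\[
\mathcal L_n(\theta)=\frac1n\ln|R_\theta|+\frac1ny^\top R_\theta^{-1}y .
\]
With $\partial_a=\partial/\partial\theta_a$, the Fisher information per observation $M_n$ is given by
\[
W_{\theta,a}=R_\theta^{-1}(\partial_aR_\theta)R_\theta^{-1},\qquad
(M_n)_{ab}=\frac1{2n}\tr\big(W_{\theta_0,a}\,\partial_bR_{\theta_0}\big).
\]
The operator and Hilbert--Schmidt norms are denoted by $\|\cdot\|_\op$ and $\|\cdot\|_\HS$.

\subsection{Sampling schemes}

We observe $y$, the vectors $x_i$, and the exact values of each $f_i$ at finitely many known \emph{sites}, which are drawn independently of $Y$. With $N=N_n$, Examples~6.1--6.3 of \cite{RLB} are the following schemes.
\begin{itemize}
\item[(G)] All curves are evaluated on the grid $\{k/(N-1):0\le k\le N-1\}$.
\item[(C)] All curves are evaluated at the same $N$ independent uniform sites.
\item[(I)] Each curve has its own $N$ uniform sites, all $nN$ sites being independent.
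\end{itemize}
A scheme is \emph{non-adaptive} if the joint law of all the sites does not depend on the curves.

Our estimators use a first part of the sites, generating a $\sigma$-field $\A$, to compute \emph{pilots} $\wt f_i$. We require that, on an event of $\A$ whose probability tends to one,
\begin{equation}\label{eq:pilot}
\max_{i\le n}\|e_i\|_\infty\le\eps,\qquad e_i=f_i-\wt f_i,
\end{equation}
for a known number $\eps=\eps_n$. In the upper bounds we work on this event, and all expectations are restricted to it. A tilde marks a quantity computed from the inputs $(x_i,\wt f_i)$. In particular, the minimizer $\wt\theta_n$ of $\wt{\mathcal L}_n$ is the plug-in estimator of \cite{RLB}.

\section{Conditions}\label{sec:cond}

The first condition combines the separation assumed in \cite{RLB} with the regularity used in the sampling examples there. The constants $\Delta,L>0$ and $\beta\in(0,1]$ are fixed and known.

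\begin{Condition}\label{c:inputs}
For $i\neq j$, $\|z_i-z_j\|\ge2\Delta$. For all $i$ and $u,v\in[0,1]$, $|f_i(u)-f_i(v)|\le L|u-v|^\beta$.
\end{Condition}

Next, we need the covariance function to be smooth and to decay.

\begin{Condition}\label{c:kernel}
The map $\theta\mapsto F_\theta(0)$ is smooth. The map $(\theta,t)\mapsto F_\theta(t)$, $t>0$, extends to a smooth function on $\Theta\times\{\operatorname{Re}\zeta>0\}$ that is holomorphic in $\zeta$. There is $\gamma>d+1$ such that, for every multi-index $\alpha$,
\[
\sup_{\theta\in\Theta}|\partial^\alpha_\theta F_\theta(\zeta)|\le C_\alpha(1+t)^{-\gamma/2}\qquad\text{when } t\ge\Delta^2\text{ and }|\zeta-t|\le t/2 .
\]
\end{Condition}

Holomorphy is natural here. By Schoenberg's theorem, $F_\theta$ is a Laplace transform whenever it defines a continuous covariance function on an infinite-dimensional Hilbert space. Condition~\ref{c:kernel} holds for the squared exponential, Mat\'ern and power exponential families, with or without a nugget.

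The third condition is a uniform version of the stability and identifiability Conditions~3.4--3.6 of \cite{RLB}.

\begin{Condition}\label{c:ident}
For a fixed $c_0>0$ and all $\theta,\theta'\in\Theta$,
\[
\lambda_{\min}(R_\theta)\ge c_0,\qquad \frac1n\|R_\theta-R_{\theta'}\|_\HS^2\ge c_0|\theta-\theta'|^2 .
\]
\end{Condition}

Conditions~\ref{c:inputs}--\ref{c:ident} are assumed throughout, and $\mathcal Z_n$ denotes the set of $n$-tuples of inputs that satisfy them. The last condition is used only for lower bounds. It describes the usual model, with an unknown variance and an unknown squared length-scale.

\begin{Condition}\label{c:scale}
We have $\Theta\subset(0,\infty)^2$ and $F_\theta(t)=\theta_1\Phi(t/\theta_2)$, where $\Phi(0)=1$, and $0<\Phi<1$ and $\Phi'<0$ on $(0,\infty)$. The constant $c_0$ is small enough, in terms of $\Phi$, $\Theta$ and $\Delta$.
\end{Condition}

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The constants $c,C>0$ depend only on the quantities fixed above and on the order of the derivatives involved. Limits and $O_\PP$ symbols are uniform, in the sense that they hold along every sequence of parameters in $\Theta_0$ and of inputs in $\mathcal Z_n$. An estimator $\bar\theta_n$ is called \emph{efficient} if, in this sense,
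\[
\sqrt n\,M_n^{1/2}(\bar\theta_n-\theta_0)\xrightarrow[n\to\infty]{\mathcal L}\mathcal N(0,I_p).
\]
A sequence $\rho_n$ is a \emph{lower rate} for a scheme if, for some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\bar\theta_n}\ \sup_{\Theta_0\times\mathcal Z_n}\PP(|\bar\theta_n-\theta_0|\ge c\rho_n)>0 .
\]
The sum of two lower rates is a lower rate. A lower rate that some estimator attains is the minimax rate.

\section{General asymptotic results}\label{sec:general}

\subsection{A corrected likelihood estimator}

Put $w_{ij}=(1+D_{ij})^{-\gamma/2}$ and, for $i\ne j$,
\[
\delta_{ij}=\frac{D_{ij}-\wt D_{ij}}{\wt D_{ij}},\qquad c_{k,ij}(\theta)=\frac{\wt D_{ij}^{\,k}}{k!}F_\theta^{(k)}(\wt D_{ij}).
\]
The first lemma compares the exact and the reconstructed covariance matrices.

\begin{lemma}\label{lem:basic}
We have $\max_i\sum_jw_{ij}\lesssim1$. If $\eps$ is small enough, the following also hold.
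\begin{enumerate}
\item[(a)] For $i\ne j$, $\wt D_{ij}\asymp D_{ij}$, $\|\wt f_i-\wt f_j\|_\infty\lesssim\wt D_{ij}$, $|\delta_{ij}|\lesssim\eps$, and
\[
F_\theta(D_{ij})=\sum_{k\ge0}c_{k,ij}(\theta)\delta_{ij}^k,\qquad|\partial^\alpha_\theta c_{k,ij}(\theta)|\lesssim2^kw_{ij}.
\]
\item[(b)] The matrices $R_\theta$, $R_\theta^{-1}$, $W_{\theta,a}$ and their derivatives in $\theta$ have bounded operator norms. They differ from their versions with a tilde by $O(\eps)$ in operator norm.
\end{enumerate}
\end{lemma}

Part (a) reduces the estimation of $R_\theta$ to that of the powers of $\delta_{ij}$. Let $T_{k,ij}=T_{k,ji}$ be estimators of $\delta_{ij}^k$ computed from the sampled curves. We set
\[
(\wh R_\theta)_{ii}=F_\theta(0),\qquad(\wh R_\theta)_{ij}=F_\theta(\wt D_{ij})+\sum_{k\ge1}c_{k,ij}(\theta)T_{k,ij}\quad(i\neq j).
\]
We say that $\wh R$ has \emph{accuracy} $\rho_n$ if
\[
\E\Big|\frac1n\tr\big[W\,\partial^\alpha_\theta(\wh R_\theta-R_\theta)\big]\Big|\lesssim\rho_n
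\]
for all $\theta\in\Theta$, all $|\alpha|\le p$ and all symmetric $\A$-measurable $W$ with $\|W\|_\op\le1$. The next lemma shows that individual entries may have large variances, provided that their biases are small.

\begin{lemma}\label{lem:acc}
Suppose that, conditionally on $\A$, the sequences $(T_{k,ij})_k$ attached to two disjoint pairs $\{i,j\}$ are independent, $|\E T_{k,ij}-\delta_{ij}^k|\le b_k$ and $\E T_{k,ij}^2\le v_k^2$, where $b_k,v_k$ are deterministic. Then $\wh R$ has accuracy $\sum_{k\ge1}2^k(b_k+v_k/\sqrt n)$.
\end{lemma}

The corrected score $\Psi=(\Psi_a)_{a\le p}$ is defined by
\[
\Psi_a(\theta)=\frac1{2n}\tr\big[\wt W_{\theta,a}(yy^\top-\wh R_\theta)\big].
\]
The \emph{corrected estimator} $\check\theta_n$ is any minimizer of $|\Psi|$ on $\{\theta\in\Theta:|\theta-\wt\theta_n|\le\nu\}$, where $\nu=(\eps+n^{-1/2})^{1/4}$. If all the $T_{k,ij}$ vanish, then $\Psi=-\frac12\nabla\wt{\mathcal L}_n$. In that case $\wt\theta_n$ is itself such a minimizer whenever it is interior to $\Theta$.

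\begin{theorem}\label{th:corr}
Suppose that $\wh R$ has accuracy $\rho_n$. There is a constant $\eps_0>0$ such that, if $\eps_n\le\eps_0$,
\[
\check\theta_n-\theta_0=O_\PP(n^{-1/2}+\rho_n).
\]
If $\eps_n\to0$ and $\sqrt n\rho_n\to0$, then $\check\theta_n$ is efficient and $\check\theta_n-\wh\theta_n=o_\PP(n^{-1/2})$.
\end{theorem}

\begin{proof}
The fundamental theorem of calculus, applied in each coordinate, gives for smooth $g$
\begin{equation}\label{eq:sob}
\sup_\Theta|g|\lesssim\sum_{|\alpha|\le p}\int_\Theta|\partial^\alpha g|.
\end{equation}
Let $A_\theta$ be symmetric and $\A$-measurable, with $\|\partial^\alpha_\theta A_\theta\|_\op\le t$ for $|\alpha|\le p$. Recall that $y$ is independent of $\A$ and that $\operatorname{Var}(y^\top Ay)=2\tr[(AR_{\theta_0})^2]$. Hence \eqref{eq:sob} yields
\begin{equation}\label{eq:unif}
\E\sup_{\theta\in\Theta}\Big|\frac1n\tr\big[A_\theta(yy^\top-R_{\theta_0})\big]\Big|\lesssim\frac t{\sqrt n}.
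\end{equation}

We first locate $\wt\theta_n$, following \cite{Bachoc14,RLB}. By Lemma~\ref{lem:basic}(b) and \eqref{eq:unif}, $\sup_\Theta|\wt{\mathcal L}_n-\E\mathcal L_n|\le C\eps+O_\PP(n^{-1/2})$. The eigenvalues $\lambda_i$ of $R_\theta^{-1/2}R_{\theta_0}R_\theta^{-1/2}$ lie in a fixed compact subset of $(0,\infty)$, so
\[
\E\mathcal L_n(\theta)-\E\mathcal L_n(\theta_0)=\frac1n\sum_i(\lambda_i-1-\ln\lambda_i)\gtrsim\frac1n\|R_\theta-R_{\theta_0}\|_\HS^2\ge c_0|\theta-\theta_0|^2 .
\]
Therefore $|\wt\theta_n-\theta_0|^2\le C\eps+O_\PP(n^{-1/2})$. If $\eps_0$ is small, then with probability tending to one $\wt\theta_n$ is interior, and the search set contains the ball $B(\theta_0,\nu/2)$ and is contained in $B(\theta_0,2\nu)$.

We now expand $\Psi$. Let $S_n$ be the vector with coordinates $(2n)^{-1}\tr[W_{\theta_0,a}(yy^\top-R_{\theta_0})]$. It is centered, with covariance matrix $M_n/n$. The eigenvalues of $M_n$ are bounded above by Lemma~\ref{lem:basic}. They are bounded below by the same lemma and Condition~\ref{c:ident} with $\theta'\to\theta$. Write
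\[
yy^\top-\wh R_\theta=(yy^\top-R_{\theta_0})+(R_{\theta_0}-R_\theta)+(R_\theta-\wh R_\theta),
\]
and consider the contributions of these terms to $\Psi$, uniformly on $B(\theta_0,2\nu)$. The first is $S_n+O_\PP(\nu n^{-1/2})$, by \eqref{eq:unif} applied to $\wt W_{\theta,a}-W_{\theta,a}$ and to $\partial_bW_{\theta,a}$. The second is $-M_n(\theta-\theta_0)+O(\nu|\theta-\theta_0|)$, by Taylor's formula and Lemma~\ref{lem:basic}(b). The third is $O_\PP(\rho_n)$, by \eqref{eq:sob} and Leibniz's rule. Thus
\begin{equation}\label{eq:exp}
|\Psi(\theta)-S_n+M_n(\theta-\theta_0)|\le C\nu|\theta-\theta_0|+O_\PP(\nu n^{-1/2}+\rho_n).
\end{equation}
For small $\eps_0$ and large $n$ we have $C\nu\le\lambda_{\min}(M_n)/2$. The inequality $|\Psi(\check\theta_n)|\le|\Psi(\theta_0)|$ then gives the first claim.

Suppose now that $\eps\to0$ and $\sqrt n\rho_n\to0$. Since $\nu\ge n^{-1/8}$, the point $\theta^\circ=\theta_0+M_n^{-1}S_n$ belongs to the search set with probability tending to one. By \eqref{eq:exp}, $|\Psi(\check\theta_n)|\le|\Psi(\theta^\circ)|=o_\PP(n^{-1/2})$. Applying \eqref{eq:exp} at $\check\theta_n$ gives $\check\theta_n=\theta^\circ+o_\PP(n^{-1/2})$. The special case $\wt f_i=f_i$, $\wh R=R$ gives the same expansion for $\wh\theta_n$. Finally, for a unit vector $u$, the variable $\sqrt n\,u^\top M_n^{-1/2}S_n$ has variance one and is a linear combination of independent centered $\chi^2_1$ variables with coefficients $O(n^{-1/2})$. Lyapunov's theorem completes the proof.
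\end{proof}

\subsection{A reduction for lower bounds}

Under Condition~\ref{c:scale}, the outputs depend on the squared distances and on $\theta_2$ only through their ratios. We exploit this with widely spaced pairs of inputs. In a \emph{twin configuration}, $x_i=0$ for all $i$ and, up to a relabelling,
\[
f_{2k-1}=kt_n+\varphi_k,\qquad f_{2k}=kt_n+3\Delta+\varphi_k',\qquad1\le k\le n/2,
\]
with $f_n=nt_n$ if $n$ is odd. The functions $\varphi_k,\varphi_k'$ satisfy the H\"older bound of Condition~\ref{c:inputs} and are bounded by a small constant $c_1$. We require the squared distance $D=\|3\Delta+\varphi_k'-\varphi_k\|^2$ between twins to be the same for all $k$. The constant $c_1$ and the large numbers $t_n$ are chosen in the proof of the next lemma.

\begin{lemma}\label{lem:twins}
Assume Condition~\ref{c:scale}. For each large $n$, consider two priors on twin configurations under which $D$ takes deterministic values $D^0_n$ and $D^1_n$. Put $g_n=|D^1_n-D^0_n|$, and let $\eta_n$ be the total variation distance between the two resulting laws of the sites and sampled values.
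\begin{enumerate}
\item[(a)] If $\eta_n\le1/2$, then $n^{-1/2}+g_n$ is a lower rate.
\item[(b)] If an efficient estimator exists, then $\eta_n\ge c\min(1,\sqrt n\,g_n)-o(1)$, where $c>0$ does not depend on the priors.
\end{enumerate}
\end{lemma}

\section{Asymptotic results with independent random sites}\label{sec:indep}

We now consider scheme (I). The upper and the lower bound are both governed by the function
\[
\chi(x)=\int_0^1\min\{1,(x/t)^{2\beta}\}\,dt,\qquad x>0 .
\]
Let $\kappa=\min(2\beta,1)$. We have $\chi(x)=1$ for $x\ge1$. For $x\le1$,
\begin{equation}\label{eq:chi}
\chi(x)\ge x^\kappa,\qquad\chi(x)\asymp x^\kappa\ \text{ if }\beta\ne1/2,\qquad\chi(x)=x\ln(e/x)\ \text{ if }\beta=1/2 .
\end{equation}
For $\beta<3/4$, we define
\[
r_{n,N}=\begin{cases}(nN^{2+2\kappa})^{-2\beta/(1+2\kappa)},&\beta\ne1/2,\\ (nN^4\ln^2(nN))^{-1/3},&\beta=1/2,\end{cases}
\qquad
N_n^*=\begin{cases}n^{(1+2\kappa-4\beta)/(8\beta(1+\kappa))},&\beta\ne1/2,\\ n^{1/8}(\ln n)^{-1/2},&\beta=1/2.\end{cases}
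\]
Note that $\sqrt n\,r_{n,N}\to0$ if and only if $N/N_n^*\to\infty$. Note also that $\beta<3/4$ is equivalent to $4\beta<1+2\kappa$.

\subsection{Construction of the estimator}

Assume that $N/\ln n\to\infty$ and, discarding one site if needed, that $N$ is even. Let $\Lambda=\lceil\ln(nN)\rceil$, and let $j_0$ be the largest integer with $2^{j_0}\le N/(8\Lambda)$. A dyadic interval has \emph{level} $l$ if its length is $2^{-l}$. With probability at least $1-nNe^{-4\Lambda}$, the first $N/2$ sites of every curve meet every interval of level $j_0$. On each such interval, let $\wt f_i$ equal the value of $f_i$ at the first site that falls in it. Then \eqref{eq:pilot} holds with
\[
\eps=L2^{-\beta j_0}\asymp(\Lambda/N)^\beta\to0 .
\]
In the rest of this subsection we condition on these first sites. Expanding the square gives
\begin{equation}\label{eq:dec}
D_{ij}-\wt D_{ij}=\int_0^1g_{ij}+\int_0^1g_{ji}-2\langle e_i,e_j\rangle,\qquad g_{ij}=e_i^2+2(\wt f_i-\wt f_j)e_i .
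\end{equation}
The function $g_{ij}$ can be evaluated at every site of $f_i$, and $\|g_{ij}\|_\infty\lesssim\eps\wt D_{ij}$. The difficult term is $\langle e_i,e_j\rangle$, because two curves are never evaluated at the same site.

Let $h_I$ be the $L^2$-normalized Haar function of a dyadic interval $I$. Let $Q_l$ be the orthogonal projection on the Haar functions of level $l$, and $\Pi$ the one on the step functions of level $j_0$. Since $Q_l\wt f_i=0$ for $l\ge j_0$,
\begin{equation}\label{eq:dec2}
\langle e_i,e_j\rangle=\langle\Pi e_i,\Pi e_j\rangle+\sum_{l\ge j_0}\langle Q_lf_i,Q_lf_j\rangle .
\end{equation}
A \emph{batch} for a curve $f$ consists of $2m$ of its remaining sites, $U_1,\dots,U_m,V_1,\dots,V_m$, where $m\ge2^{j_0}$. For a dyadic interval $I$, let $V_I$ be the site among $V_1,\dots,V_m$ closest to the midpoint of $I$, and let $s_I$ be its distance to this midpoint. We define
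\[
\omega_I=\min\{1,(|I|/s_I)^{2\beta}\},\qquad
\wh Q_lf=\sum_{|I|=2^{-l}}\frac{\omega_I}{\E\omega_I}\Big(\frac1m\sum_{t=1}^mh_I(U_t)\big[f(U_t)-f(V_I)\big]\Big)h_I .
\]
The weight $\omega_I$ favours the rare intervals that have a second site close by.

\begin{lemma}\label{lem:haar}
We have $\E\wh Q_lf=Q_lf$, $\|Q_lf\|^2\le L^22^{-2\beta l}$ and
\[
\big\|\E(\wh Q_lf\otimes\wh Q_lf)\big\|_\HS\lesssim\frac{2^{-2\beta l}}{\chi(m2^{-l})}\Big(1+\frac{2^{l/2}}m\Big).
\]
\end{lemma}

The Hilbert--Schmidt norm is the relevant one because, for independent random functions $G$ and $G'$,
\begin{equation}\label{eq:hs}
\E\langle G,G'\rangle^2=\tr\big[\E(G\otimes G)\,\E(G'\otimes G')\big]\le\|\E(G\otimes G)\|_\HS\,\|\E(G'\otimes G')\|_\HS .
\end{equation}
We also put $\wh\Pi e=m^{-1}2^{j_0}\sum_te(U_t)\one_{I(U_t)}$, where $e=f-\wt f$ and $I(u)$ is the interval of level $j_0$ containing $u$. This estimator has mean $\Pi e$, and $\E\|\wh\Pi e\|^2\le\eps^2(1+2^{j_0}/m)\le2\eps^2$.

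Fix $i\ne j$ and take one batch for each of $f_i$ and $f_j$. Call a level $l$ \emph{fine} if $2^l>m^2$. Set
\begin{align*}
X_l&=-2\wt D_{ij}^{-1}\langle\wh Q_lf_i,\wh Q_lf_j\rangle,\\
X_*&=\wt D_{ij}^{-1}\Big(\frac1m\sum_{t=1}^m\big[g_{ij}(U^i_t)+g_{ji}(U^j_t)\big]-2\langle\wh\Pi e_i,\wh\Pi e_j\rangle\Big)+\sum_{l\ge j_0,\ 2^l\le m^2}X_l .
\end{align*}
Let $\mathcal I$ consist of the symbol $*$ and the fine levels. By \eqref{eq:dec} and \eqref{eq:dec2}, $\delta_{ij}=\sum_{l\in\mathcal I}\E X_l$. Moreover,
\begin{equation}\label{eq:X}
|\E X_l|\lesssim\mu_l,\qquad(\E X_l^2)^{1/2}\lesssim\mu_lq_l\qquad(l\in\mathcal I),
\end{equation}
where
\[
\mu_*=\eps,\quad q_*=1,\qquad\text{and}\qquad\mu_l=2^{-2\beta l},\quad q_l=\frac{2^{l/2}}{m\chi(m2^{-l})}\ge1\quad\text{for fine }l .
\]
For fine levels, \eqref{eq:X} follows from Lemma~\ref{lem:haar} and \eqref{eq:hs}. By the same results and \eqref{eq:chi}, each term of the last sum in $X_*$ has $L^2$ norm at most $C(2^{-2\beta l}+m^{-2\beta})$. These norms add up to at most $C(\eps^2+m^{-2\beta}\ln m)\lesssim\eps$, which gives \eqref{eq:X} for $l=*$.

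For each $k\le\Lambda$, take $m=\lfloor N/(4k)\rfloor\ge2^{j_0}$ and form $k$ disjoint batches from the last $N/2$ sites of each curve. They provide independent copies $X^{(1)},\dots,X^{(k)}$ of the family $(X_l)_{l\in\mathcal I}$. For $\mathbf l=(l_1,\dots,l_k)\in\mathcal I^k$, write $\mu_{\mathbf l}=\prod_t\mu_{l_t}$ and $q_{\mathbf l}=\prod_tq_{l_t}$. We define the finite sum
\begin{equation}\label{eq:T}
T_{k,ij}=\sum_{\mathbf l\in\mathcal I^k:\ q_{\mathbf l}\le\sqrt n}X^{(1)}_{l_1}\cdots X^{(k)}_{l_k},
\end{equation}
and we set $T_{k,ij}=0$ for $k>\Lambda$.

\begin{lemma}\label{lem:sum}
If $\beta\ge3/4$ and $N/\ln n\to\infty$, the resulting $\wh R$ has accuracy $o(n^{-1/2})$. If $\beta<3/4$ and $\ln N/\ln\ln n\to\infty$, it has accuracy $r_{n,N}+o(n^{-1/2})$.
\end{lemma}

\subsection{Minimax rate and sampling threshold}

The next lemma shows that the scales discarded in \eqref{eq:T} cannot be recovered by any method.

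\begin{lemma}\label{lem:mask}
Let $\beta<1$. For all $n\ge2$, $N\ge1$ and all integers $J$ larger than a constant, there are two priors as in Lemma~\ref{lem:twins} such that, under scheme (I),
\[
g_n\asymp2^{-2\beta J},\qquad\eta_n^2\lesssim nN^22^{-J}\chi(N2^{-J})^2 .
\]
\end{lemma}

We can now state the main theorem, in which $\check\theta_n$ is the corrected estimator based on \eqref{eq:T}.

\begin{theorem}\label{th:main}
Consider scheme (I).
\begin{enumerate}
\item[(i)] If $\beta\ge3/4$ and $N/\ln n\to\infty$, then $\check\theta_n$ is efficient.
\item[(ii)] If $\beta<3/4$ and $\ln N/\ln\ln n\to\infty$, then $\check\theta_n-\theta_0=O_\PP(n^{-1/2}+r_{n,N})$. If $N/N_n^*\to\infty$, then $\check\theta_n$ is efficient.
\item[(iii)] If $\beta<3/4$ and Condition~\ref{c:scale} holds, then $n^{-1/2}+r_{n,N}$ is a lower rate for every sequence $N\ge1$. An efficient estimator exists if and only if $N/N_n^*\to\infty$.
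\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from Lemma~\ref{lem:sum} and Theorem~\ref{th:corr}.

For (iii), fix $A\ge1$ and apply Lemma~\ref{lem:mask} with the smallest $J$ such that $2^J\ge A\,r_{n,N}^{-1/(2\beta)}$. For large $n$ we have $2^J\ge N$. By \eqref{eq:chi},
\[
g_n\asymp A^{-2\beta}r_{n,N},\qquad\eta_n\lesssim A^{-(1+2\kappa)/2}\ln(eA),
\]
with constants that do not depend on $A$. When $\beta=1/2$, we have used $\ln(e2^J/N)\lesssim\ln(nN)\ln(eA)$. For $A$ large enough, $\eta_n\le1/2$, and Lemma~\ref{lem:twins}(a) gives the lower rate.

Suppose that an efficient estimator exists and that $N/N_n^*$ does not tend to infinity. Then $\sqrt n\,r_{n,N}$ is bounded away from zero along a subsequence. By Lemma~\ref{lem:twins}(b), there is $c'>0$ such that
\[
A^{-(1+2\kappa)/2}\ln(eA)\ge c'A^{-2\beta}\qquad\text{for all }A\ge1 .
\]
This is impossible because $4\beta<1+2\kappa$. The converse is contained in (ii).
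\end{proof}

\section{Asymptotic results with common and designed sites}\label{sec:other}

Two of the lower bounds below rely on the following elementary fact.

\begin{lemma}\label{lem:signs}
Let $B\ge4$ be a power of $4$. Consider the uniform laws on the vectors $\sigma\in\{-1,1\}^B$ with sum $0$ and with sum $\sqrt B$. There is an absolute constant $c_2>0$ such that their marginals on any set of at most $c_2B$ coordinates are within $1/4$ in total variation.
\end{lemma}

Given a Lipschitz function $b$ supported in $[0,1]$, we write $b_{B,k}(u)=B^{-\beta}b(Bu-k+1)$ for $1\le k\le B$. Every sum $\sum_k\pm b_{B,k}$ is $O(B^{-\beta})$ and has Lipschitz constant $O(B^{1-\beta})$. After multiplication by a small constant, it can therefore be used in a twin configuration. For the upper bounds, we write
\[
Z_{ij}=\wt D_{ij}^{-1}\big[(f_i-f_j)^2-(\wt f_i-\wt f_j)^2\big].
\]
Then $\int_0^1Z_{ij}=\delta_{ij}$, and $|Z_{ij}|\lesssim|e_i|+|e_j|$ by Lemma~\ref{lem:basic}.

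\subsection{Common sites}

With common sites, the additional error is that of deterministic or randomized quadrature \cite{Bakhvalov}. Averaging over the curves does not reduce it.

\begin{theorem}\label{th:common}
Let $\rho_n=N^{-\beta}$ for scheme (G) and $\rho_n=N^{-\beta-1/2}$ for scheme (C). If $N\to\infty$, some estimator has error $O_\PP(n^{-1/2}+\rho_n)$, and it is efficient if $\sqrt n\rho_n\to0$. For (G), the plug-in estimator has these properties. Under Condition~\ref{c:scale}, $n^{-1/2}+\rho_n$ is a lower rate, and for (G) no estimator is efficient unless $\sqrt n\rho_n\to0$.
\end{theorem}

\begin{proof}
For (G), use piecewise constant interpolation and $T_{k,ij}=0$. The accuracy is $\eps\asymp N^{-\beta}$ by Lemma~\ref{lem:acc}, and Theorem~\ref{th:corr} applies. For the lower bound, take $\varphi_k=0$ and
\begin{equation}\label{eq:grid}
\varphi_k'=0\qquad\text{or}\qquad\varphi_k'(u)=cN^{-\beta}\sin^2(\pi(N-1)u).
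\end{equation}
Then $\eta_n=0$ and $g_n\asymp N^{-\beta}$, so both parts of Lemma~\ref{lem:twins} apply.

For (C), let $\wt f_i$ be the nearest-neighbour interpolant on the first $\lceil N/2\rceil$ sites, and let $s(u)$ be the distance from $u$ to these sites. Then $|e_i|\le Ls^\beta$ and $\PP(s(u)>x)\le e^{-Nx/2}$. Hence $\E\int s^{2\beta}\lesssim N^{-2\beta}$, and \eqref{eq:pilot} holds with $\eps=LN^{-\beta/2}$. Let $\wh\delta_{ij}$ be the average of $Z_{ij}$ over the other sites, and let $T_{k,ij}=\wh\delta_{ij}^{\,k}$. We have $|\wh\delta_{ij}|\lesssim\eps$ and $\E|\wh\delta_{ij}-\delta_{ij}|\lesssim N^{-\beta-1/2}$. Lemma~\ref{lem:basic} gives $|\partial_\theta^\alpha(\wh R_\theta-R_\theta)_{ij}|\lesssim w_{ij}|\wh\delta_{ij}-\delta_{ij}|$, so the accuracy is $\rho_n$.

For the lower bound, let $b(u)=\sin(\pi u)$ on $[0,1]$, and let $B\ge4$ be the smallest power of $4$ with $c_2B\ge N$. Draw $\sigma$ from one of the two laws of Lemma~\ref{lem:signs}. For every pair of twins, take $\varphi=0$ and $\varphi'=c\sum_k\sigma_kb_{B,k}$. Then $D$ is an affine function of $\sum_k\sigma_k$ with slope of order $B^{-\beta-1}$, so $g_n\asymp N^{-\beta-1/2}$. Given the sites, the data involve at most $N$ coordinates of $\sigma$. Hence $\eta_n\le1/4$.
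\end{proof}

The next example shows that asymptotic normality of the plug-in estimator can also fail at a fixed parameter value.

\begin{example}\label{ex:counter}
Take $d=0$, $\beta=1$, the squared exponential kernel, and scheme (G) with $N\to\infty$ and $N=o(\sqrt n)$. Let $D^0<D^1$ be the squared twin distances of the two configurations in \eqref{eq:grid}. Let the true inputs be the second configuration, and let $\theta_0$ be the center of $\Theta_0$. The hypotheses of \cite[Theorem~5.4]{RLB} hold. In particular, the bound on the coefficients in Condition~3.2 there holds in the trigonometric basis with $s_j\asymp1/j$.

The reconstructed inputs are exactly the first configuration. For $t_n$ large enough, the law of $y$ is within $o(1)$, in total variation, of its law under the first configuration with parameter $\theta_n'=(\theta_{0,1},\theta_{0,2}D^0/D^1)$. Theorem~\ref{th:corr} with exact inputs gives $\wt\theta_n=\theta_n'+O_\PP(n^{-1/2})$. Since $|\theta_n'-\theta_0|\asymp1/N$, we get $\sqrt n|\wt\theta_n-\theta_0|\to\infty$ in probability.
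\end{example}

\subsection{Designed sites}

Theorem~\ref{th:main} relies on close pairs of sites that occur by chance. We now create such pairs on purpose. Evaluate every curve at the left endpoints of the $2^{j_0}$ intervals of some level $j_0$, and let $\wt f_i$ be the resulting step function, so that $\eps=L2^{-\beta j_0}$. We consider two ways of adding sites to this grid.
\begin{itemize}
\item[(P)] \emph{Probes}, for $\beta>1/4$. Draw a uniform point $U$ and an independent level $\ell\ge j_0$, with $\PP(\ell=l)=\pi_l$ proportional to $2^{-(\beta-1/4)l}$. Let $I$ be the interval of level $\ell$ containing $U$. A probe evaluates the curve at $U$, at the left endpoint of $I$ and at the midpoint of $I$. Independently for each curve, we use $\Gamma_i$ independent probes, where $\PP(\Gamma_i\ge k)=2^{-k}$.
\item[(S)] \emph{Shared sites}. Independently for each pair $i<j$, evaluate both $f_i$ and $f_j$ at $\Gamma_{ij}$ independent uniform sites, where $\PP(\Gamma_{ij}\ge k)=2^{-k}\wt w_{ij}$ for $k\ge1$.
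\end{itemize}
Scheme (P) is non-adaptive and adds three evaluations per curve on average. Scheme (S) adds $\sum_{j\ne i}\wt w_{ij}\lesssim1$ evaluations per curve on average. It has two stages, since it uses the grid values to decide which curves are neighbours.

\begin{theorem}\label{th:design}
\begin{enumerate}
\item[(i)] Consider scheme (P) with $\beta>1/4$, or scheme (S) with any $\beta>0$. There is a corrected estimator such that $\check\theta_n-\theta_0=O_\PP(n^{-1/2})$ whenever $j_0$ exceeds a constant. It is efficient if $j_0\to\infty$, however slowly.
\item[(ii)] Assume Condition~\ref{c:scale}. For every non-adaptive scheme with at most $nN$ sites in expectation, $N\ge1$, the sequence $(nN^2)^{-\beta-1/4}$ is a lower rate. If $\beta<1/4$, uniform $\sqrt n$-consistency therefore requires $N\gtrsim n^{(1-4\beta)/(2+8\beta)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with (P). Let $I^+$ be the right half of $I$, and let $d_I$ be the increment of $f$ from the left endpoint to the midpoint of $I$. A probe provides the function
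\[
\wh e=2^\ell\pi_\ell^{-1}d_I\one_{I^+}.
\]
The sum $\sum_{|I|=2^{-l}}d_I\one_{I^+}$ is the difference between the left-endpoint step interpolants of $f$ at levels $l+1$ and $l$. Hence $\E\wh e(u)=f(u)-\wt f(u)$ and $\E|\wh e(u)|\lesssim\eps$ for $u\in[0,1)$. By Fubini's theorem, $\E\langle\wh e_i,\wh e_j\rangle=\langle e_i,e_j\rangle$ for $i\ne j$.

The operator $\E(\wh e\otimes\wh e\mid\ell=l)$ has rank at most $2^l$ and norm at most $L^22^{-2\beta l}\pi_l^{-2}$. Conditioning on the two levels and using \eqref{eq:hs}, we get
\[
\big(\E\langle\wh e_i,\wh e_j\rangle^2\big)^{1/2}\le L^2\sum_{l\ge j_0}\frac{2^{-(2\beta-1/2)l}}{\pi_l}\lesssim2^{-(2\beta-1/2)j_0}.
\]
By \eqref{eq:dec}, the variable $X=\wt D_{ij}^{-1}[g_{ij}(U^i)+g_{ji}(U^j)-2\langle\wh e_i,\wh e_j\rangle]$ has mean $\delta_{ij}$. Its $L^2$ norm is at most $Cv$, where $v=\eps+2^{-(2\beta-1/2)j_0}$. Let $X^{(t)}$ be computed from the $t$-th probes of the two curves, and set
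\[
T_{k,ij}=4^k\one\{\Gamma_i\ge k,\ \Gamma_j\ge k\}\,X^{(1)}\cdots X^{(k)}.
\]
This is an unbiased estimator of $\delta_{ij}^k$, with $L^2$ norm at most $(Cv)^k$. For $j_0$ large, Lemma~\ref{lem:acc} gives accuracy $v/\sqrt n$, and Theorem~\ref{th:corr} applies.

For (S), let $U_1,U_2,\dots$ be the sites shared by $f_i$ and $f_j$, and set
\[
T_{k,ij}=2^k\wt w_{ij}^{-1}\one\{\Gamma_{ij}\ge k\}\,Z_{ij}(U_1)\cdots Z_{ij}(U_k).
\]
This estimator is unbiased, with $L^2$ norm at most $(C\eps)^kw_{ij}^{-1/2}$. The entries of $\partial_\theta^\alpha(\wh R_\theta-R_\theta)$ above the diagonal are thus independent and centered, with variances at most $C\eps^2w_{ij}$. Since $\sum_{i,j}w_{ij}\lesssim n$, the accuracy is $\eps/\sqrt n$. This proves (i).

For (ii), let $b(u)=\sin(2\pi u)$ on $[0,1]$, and let $B\ge4$ be the smallest power of $4$ with $c_2B\ge4N\sqrt n$. Draw $\sigma$ as in Lemma~\ref{lem:signs}, and relabel the inputs by a uniform random permutation. For each pair of twins, draw new independent uniform signs $\xi_k$ and take
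\[
\varphi=c\sum_k\xi_kb_{B,k},\qquad\varphi'=c\sum_k\sigma_k\xi_kb_{B,k}.
\]
Then $D=9\Delta^2+c^2B^{-2\beta-1}(B-\sum_k\sigma_k)$, so $g_n\asymp B^{-2\beta-1/2}\asymp(nN^2)^{-\beta-1/4}$.

Given the sites and the permutation, the law of the data depends on $\sigma_k$ only if both twins of some pair have a site in $((k-1)/B,k/B)$. The sites are independent of the permutation. If $n_k$ curves have a site in this interval, the probability that two of them are twins is thus at most $\min(1,n_k^2/n)\le n_k/\sqrt n$. The expected number of coordinates of $\sigma$ involved is therefore at most $N\sqrt n\le c_2B/4$. Markov's inequality and Lemma~\ref{lem:signs} give $\eta_n\le1/2$, and Lemma~\ref{lem:twins}(a) applies.
\end{proof}

\section{Conclusions}\label{sec:concl}

Whether sampled functional inputs can replace exact ones depends on where the sites are placed as much as on their number. A polynomial number of sites per curve is always needed with the common schemes (G) and (C). With independent uniform sites it is needed exactly when $\beta<3/4$. With the best non-adaptive design it is needed for $\beta<1/4$ and not for $\beta>1/4$, and with two stages it is never needed. Above the thresholds, the corrected estimator is asymptotically equivalent to the exact-input ML estimator.

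Our lower bounds are worst-case statements over the admissible inputs, and our estimators use the values of $\beta$ and $L$. Adaptation to unknown regularity, the range $N=O(\ln n)$ for independent sites, and the best non-adaptive design for $\beta\le1/4$ remain to be studied. The same holds for measurement noise on the curves and for fixed-domain asymptotics.

\section*{Appendix A: Proofs of the lemmas in Section~\ref{sec:general}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $a_i=(x_i,f_i(0))\in\R^{d+1}$. By the Arzel\`a--Ascoli theorem, the inputs whose $a_i$ lie in a given unit cube belong to a translate of a fixed compact set. As they are $2\Delta$-separated, their number is bounded. Since $\|z_i-z_j\|\ge|a_i-a_j|-2L$ and $\gamma>d+1$, summing over unit cubes gives $\sum_jw_{ij}\lesssim1$.

For $i\ne j$ we have $|\wt D_{ij}^{1/2}-D_{ij}^{1/2}|\le2\eps$ and $D_{ij}\ge4\Delta^2$. For small $\eps$, this gives $\wt D_{ij}\ge\Delta^2$, $\wt D_{ij}\asymp D_{ij}$ and $|\delta_{ij}|\le C\eps\le1/4$. Also, $\|\wt f_i-\wt f_j\|_\infty\le\|f_i-f_j\|+2L+2\eps\lesssim\wt D_{ij}$. The series in (a) is the Taylor series of $F_\theta$ at $\wt D_{ij}$. Its coefficients are bounded by Cauchy's inequality on the circle of radius $\wt D_{ij}/2$.

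It follows that the entries of $\partial_\theta^\alpha R_\theta$ and $\partial_\theta^\alpha(R_\theta-\wt R_\theta)$ are $O(w_{ij})$ and $O(\eps w_{ij})$, respectively. The operator norm of a symmetric matrix is at most its largest absolute row sum, which proves (b) for $R_\theta$. In particular $\lambda_{\min}(\wt R_\theta)\ge c_0/2$ for small $\eps$, and $\wt R_\theta^{-1}-R_\theta^{-1}=\wt R_\theta^{-1}(R_\theta-\wt R_\theta)R_\theta^{-1}=O(\eps)$. The other matrices in (b) are finite sums of products of these.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
We condition on $\A$ and put $b=\sum_k2^kb_k$ and $v=\sum_k2^kv_k$. By Lemma~\ref{lem:basic}, the $(i,j)$ entry of $\partial_\theta^\alpha(\wh R_\theta-R_\theta)$ has mean $O(bw_{ij})$ and standard deviation $O(vw_{ij})$. Since $|W_{ij}|\le1$, the normalized trace has mean $O(b)$. Only pairs that share an index contribute to its variance, which is therefore at most $Cv^2n^{-2}\sum_i(\sum_jw_{ij})^2\lesssim v^2/n$.
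\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twins}]
Let $\theta^*$ be the center of $\Theta_0$, and let $\theta(D)=(\theta_1^*,\theta_2^*D/(9\Delta^2))$. Choose $c_1$ so small that every twin configuration has $D\in[4\Delta^2,16\Delta^2]$ and $\theta(D)\in\Theta_0$. For fixed $n$, as $t_n\to\infty$, the matrix $R_\theta$ converges, uniformly over $\theta$ and over configurations, to a block diagonal matrix with blocks
\[
\theta_1\begin{pmatrix}1&\Phi(D/\theta_2)\\ \Phi(D/\theta_2)&1\end{pmatrix},
\]
and one more block $\theta_1$ if $n$ is odd. The eigenvalues of these blocks are bounded below. The map $\theta\mapsto(\theta_1,\theta_1\Phi(D/\theta_2))$ has a Lipschitz inverse, uniformly in $D$. Hence, for $c_0$ small and $t_n$ large, all twin configurations belong to $\mathcal Z_n$.

At $\theta=\theta(D)$ the blocks do not depend on the configuration. For $t_n$ large, the law of $y$ is thus within $1/n$, in total variation, of a Gaussian law that depends only on the labelling. In all our priors the labelling is fixed, or is uniform and independent of the $\varphi_k,\varphi_k'$. We regard it as part of the sampled data, as is done in each bound on $\eta_n$. Pair the two priors with the parameters $\theta^0=\theta(D_n^0)$ and $\theta^1=\theta(D_n^1)$. The two laws of the complete data are then within $\eta_n+2/n$ of each other, while $|\theta^1_2-\theta^0_2|\asymp g_n$.

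Under one of these laws, any estimator errs by at least $|\theta^1-\theta^0|/2$ with probability at least $(1-\eta_n-2/n)/2$. So $g_n$ is a lower rate if $\eta_n\le1/2$. The sequence $n^{-1/2}$ is also a lower rate, because multiplying $\theta_1$ by $1+n^{-1/2}$, with fixed inputs, gives a Kullback--Leibler divergence of at most $1/4$. This proves (a).

For (b), suppose that $\theta^0_2<\theta^1_2$, and let $\bar\theta_n$ be efficient. The distribution function of $\sqrt n(\bar\theta_{n,2}-\theta_{0,2})/(M_n^{-1})_{22}^{1/2}$ converges to the standard normal one, uniformly over $\Theta_0\times\mathcal Z_n$, and $(M_n^{-1})_{22}\lesssim1$. The event $\{\bar\theta_{n,2}\le\theta_2^0\}$ therefore has probability $1/2+o(1)$ under the first law, and at most $1/2-c\min(1,\sqrt n\,g_n)+o(1)$ under the second.
\end{proof}

\section*{Appendix B: Proofs of the lemmas in Section~\ref{sec:indep}}

\begin{proof}[Proof of Lemma~\ref{lem:haar}]
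Write $\chi=\chi(m2^{-l})$, $c_I=\langle f,h_I\rangle$ and $V=(V_1,\dots,V_m)$. Since $\int h_I=0$, we have $c_I^2\le L^2|I|^{1+2\beta}$, which gives the bound on $\|Q_lf\|$. For the same reason,
\[
G:=\E(\wh Q_lf\mid V)=\sum_I\frac{\omega_I}{\E\omega_I}c_Ih_I,
\]
so $\wh Q_lf$ is unbiased.

For $t\in[0,1]$ we have $\PP(ms_I\le t)\ge1-(1-t/m)^m\ge t/2$. Hence $\E g(ms_I)\ge\frac12\int_0^1g$ for every non-increasing $g\ge0$. In particular $\E\omega_I\ge\chi/2$. As $\omega_I^2\le\omega_I$,
\[
\|\E(G\otimes G)\|_\HS\le\E\|G\|^2\le\sum_I\frac{c_I^2}{\E\omega_I}\lesssim\frac{2^{-2\beta l}}\chi .
\]
For $u\in I$ we have $|u-V_I|\le2\max(|I|,s_I)$, and so $|f(u)-f(V_I)|^2\le4L^2|I|^{2\beta}/\omega_I$. The functions $h_I$ of level $l$ have disjoint supports. Therefore, if $\sum_Ia_I^2=1$,
\[
\E\operatorname{Var}\Big(\Big\langle\wh Q_lf,\sum_Ia_Ih_I\Big\rangle\,\Big|\,V\Big)\le\frac{4L^22^{-2\beta l}}m\sum_I\frac{a_I^2\,\E\omega_I}{(\E\omega_I)^2}\lesssim\frac{2^{-2\beta l}}{m\chi}.
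\]
This bounds the operator norm of the expected conditional covariance operator. Its rank is at most $2^l$, so its Hilbert--Schmidt norm is at most $2^{l/2}$ times this bound. Adding $\E(G\otimes G)$ gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
We have $\delta_{ij}^k=\sum_{\mathbf l\in\mathcal I^k}\prod_t\E X_{l_t}$, and the series converges absolutely. By \eqref{eq:X}, independence of the batches and Minkowski's inequality, Lemma~\ref{lem:acc} applies with
\[
b_k=C^k\sum_{q_{\mathbf l}>\sqrt n}\mu_{\mathbf l},\qquad v_k=C^k\sum_{q_{\mathbf l}\le\sqrt n}\mu_{\mathbf l}q_{\mathbf l}\qquad(k\le\Lambda),
\]
and with $b_k=(C\eps)^k$, $v_k=0$ for $k>\Lambda$. The latter terms contribute at most $1/n$ for large $n$. Thus $\wh R$ has accuracy
\[
\frac1n+\sum_{k=1}^\Lambda C^kE_k,\qquad E_k=\sum_{\mathbf l\in\mathcal I^k}\mu_{\mathbf l}\min\Big(1,\frac{q_{\mathbf l}}{\sqrt n}\Big).
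\]
Recall that $m\asymp N/k$, and put $\tau=4\beta/(1+2\kappa)$. By \eqref{eq:chi}, $q_l\le2^{l(1+2\kappa)/2}m^{-1-\kappa}$ for fine $l$. For $0<t<\tau$, summing a geometric series gives
\[
\Sigma:=\sum_{l\text{ fine}}\mu_lq_l^t\lesssim\frac{m^{-(1+\kappa)t}}{\tau-t}.
\]
If moreover $t\le1$, then $\min(1,x)\le x^t$. Using this for all $\mathbf l\ne(*,\dots,*)$, we obtain
\begin{equation}\label{eq:Ek}
E_k\le\eps^kn^{-1/2}+n^{-t/2}\big[(\eps+\Sigma)^k-\eps^k\big].
\end{equation}

\emph{Case $\beta\ge3/4$.} Here $\kappa=1$ and $\tau\ge1$. Take $t=1-k/(2\Lambda)\in[1/2,1)$. Then $n^{-t/2}\le e^{k/4}n^{-1/2}$ and $\Sigma\lesssim\Lambda/(km)\lesssim\Lambda/N\lesssim\eps$. Hence $E_k\le(C\eps)^kn^{-1/2}$, and $\sum_kC^kE_k\lesssim\eps n^{-1/2}$.

\emph{Case $\beta<3/4$.} Here $\tau<1$, and $\Lambda=N^{o(1)}$ by assumption. Take $t=\tau(1-1/\Lambda)$. Then $n^{-t/2}\lesssim n^{-\tau/2}$ and $\Sigma\lesssim\Lambda^3N^{-(1+\kappa)\tau}$, uniformly in $k\le\Lambda$. It follows that $n^{-t/2}\Sigma\lesssim\Lambda^4r_{n,N}$, and that $\eps+\Sigma\le N^{-c}$ for large $n$. By \eqref{eq:Ek},
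\[
\sum_{k=2}^\Lambda C^kE_k\lesssim\eps^2n^{-1/2}+\Lambda^4r_{n,N}\sum_{k\ge2}kC^kN^{-c(k-1)}=o(n^{-1/2}+r_{n,N}).
\]
It remains to bound $E_1$, for which $m\asymp N$. The index $*$ contributes $\eps n^{-1/2}$. Put $H=r_{n,N}^{-1/(2\beta)}$. The levels with $2^l>H$ contribute at most $\sum_{2^l>H}\mu_l\lesssim r_{n,N}$. If $\beta\ne1/2$, the other fine levels contribute at most
\[
\frac C{\sqrt n\,N^{1+\kappa}}\sum_{2^l\le H}2^{l(1+2\kappa-4\beta)/2}\lesssim\frac{H^{(1+2\kappa)/2}}{\sqrt n\,N^{1+\kappa}}\,H^{-2\beta}=r_{n,N}.
\]
If $\beta=1/2$, then $\ln(e2^l/m)\gtrsim l$ for fine $l$, so $\mu_lq_l\lesssim2^{l/2}/(lN^2)$. The fine levels with $2^l\le H$ then contribute at most $CH^{1/2}/(\sqrt n\,N^2\ln H)$. As $\ln H\asymp\ln(nN)$, this is of order $1/H=r_{n,N}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
\emph{Wavelets.} We use a $C^1$ orthonormal Daubechies wavelet $\psi$ and its scaling function $\phi$ \cite{Daubechies}. Both are supported in an interval $[0,s_0]$ with $s_0\ge1$, and they satisfy $\int\psi=0$ and $\sum_k\phi(\cdot-k)=1$. For $\lambda=(l,k)$, put $\psi_\lambda(u)=2^{-\beta l}\psi(2^lu-k)$ and $I_\lambda=2^{-l}[k,k+s_0]$. The functions $\psi_\lambda$ are pairwise orthogonal. We need two further facts.

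First, consider a finite sum $\sum a_\lambda\psi_\lambda$ with levels $l\ge0$ and $|a_\lambda|\le1$. It is bounded by a constant. Since $\beta<1$, its increments over a distance $h$ are at most $C\sum_l2^{-\beta l}\min(1,2^lh)\lesssim h^\beta$.

Second, there is an integer $J_1$ such that, for all $u$ and $l$,
\begin{equation}\label{eq:nonzero}
|\psi_\lambda(u)|\gtrsim2^{-\beta l}\quad\text{for some $\lambda$ with level in }[l,l+J_1).
\end{equation}
By scaling, it suffices to treat $l=0$. Comparing the diagonals of the projection kernels of the multiresolution analysis gives
\[
\sum_{0\le l<J_1}2^l\sum_k\psi(2^lu-k)^2=2^{J_1}\sum_k\phi(2^{J_1}u-k)^2-\sum_k\phi(u-k)^2 .
\]
The function $\sum_k\phi(\cdot-k)^2$ is bounded, and it is at least $1/(s_0+1)$ by the Cauchy--Schwarz inequality. For a large fixed $J_1$, the right-hand side is thus at least one. The left-hand side has a bounded number of non-zero terms, which proves \eqref{eq:nonzero}.

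\smallskip
\emph{The priors.} Let $\mathcal B$ be the set of indices with level in $[0,J)$ and $I_\lambda\subset(0,1/4)$. Let $\mathcal S$ be a set of indices of level $J$, of cardinality of order $2^J$, whose intervals are disjoint and contained in $[1/16,3/16]$. Draw independent coefficients $a_\lambda$ with density $\cos^2(\pi t/2)$ on $[-1,1]$, and independent uniform signs $\xi_\iota$. Put
\[
G=\sum_{\lambda\in\mathcal B}a_\lambda\psi_\lambda,\qquad\bar G=\sum_{\lambda\in\mathcal B}\sqrt{1-a_\lambda^2}\,\psi_\lambda,\qquad H=\sum_{\iota\in\mathcal S}\xi_\iota\psi_\iota .
\]
Let $(G',\bar G')$ be an independent copy of $(G,\bar G)$. For functions supported in $(0,1/4)$, write $[g_0,g_1,g_2,g_3]=\sum_{q=0}^3g_q(\cdot-q/4)$. Independently for each pair of twins, take
\[
\varphi=c\,[\,G+H,\ G,\ \bar G,\ \bar G\,],\qquad\varphi'=c\,[\,G'\pm H,\ -G',\ \bar G',\ -\bar G'\,],
\]
with the sign $+$ under the first prior and $-$ under the second. For small $c$, these functions are admissible by the first fact. They have integral zero. By orthogonality and the parallelogram identity,
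\[
D=9\Delta^2+4c^2\sum_{\lambda\in\mathcal B}\|\psi_\lambda\|^2+c^2\|H\mp H\|^2 .
\]
Since $\|H\|^2=\sum_{\iota\in\mathcal S}\|\psi_\iota\|^2\asymp2^{-2\beta J}$, the distance is deterministic under each prior, and $g_n\asymp2^{-2\beta J}$.

\smallskip
\emph{Masking.} We condition on the sites and consider the first twin of one pair. For a site $u$ of this curve in $\bigcup_{\iota\in\mathcal S}I_\iota$, let $s(u)$ be the minimum of $1/16$ and of the distance, modulo $1/4$, from $u$ to the other sites of the same curve. Call $u$ \emph{masked} if $2^Js(u)\ge s_02^{J_1+1}$.

Let $u$ be masked, and let $l$ be the smallest integer with $s_02^{-l}<s(u)$. Then $0\le l\le J-J_1$. By \eqref{eq:nonzero}, we can choose an index $\lambda_u$ with level in $[l,J)$ and $|\psi_{\lambda_u}(u)|\gtrsim s(u)^\beta$. Its interval contains $u$ and is shorter than $s(u)$. Hence $\lambda_u\in\mathcal B$, and the coefficient $a_{\lambda_u}$ affects no sampled value other than the one at $u$. Also, $u$ is the only site of the curve in its interval $I_\iota$. We proceed in the same way for the second twin.

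Now reveal all the coefficients of $G$ and $G'$, except those attached to masked sites. This can only increase the total variation distance, and the revealed coefficients have the same law under both priors. Given these, the samples of the first twin are a function of the variables $O_\iota$, $\iota\in\mathcal S$, defined by
\[
O_\iota=\begin{cases}0&\text{if $I_\iota$ contains no site of the curve},\\ a_{\lambda_u}+\xi_\iota\psi_\iota(u)/\psi_{\lambda_u}(u)&\text{if $I_\iota$ contains a masked site $u$},\\ \xi_\iota&\text{otherwise}.\end{cases}
\]
Define $O_\iota'$ likewise for the second twin, with $\pm\xi_\iota$ in place of $\xi_\iota$. The pairs $(O_\iota,O_\iota')$ are independent, and are independent of the revealed coefficients.

\smallskip
\emph{Hellinger distance.} Let $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $P_\pm$ be the law of $O_\iota$ given $\xi_\iota=\pm1$, and let $t_\iota=d_H^2(P_+,P_-)$. The square root of the density of $a_\lambda$ is Lipschitz with compact support. A shift by $x$ therefore has squared Hellinger distance at most $C\min(1,x^2)$. In all three cases,
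\[
t_\iota\lesssim\sum_{\text{sites }u\in I_\iota}\min\big\{1,(2^Js(u))^{-2\beta}\big\}.
\]
Given the position $u$ of one site, a union bound gives $\PP(s(u)\le x)\le16Nx$. Thus $16Ns(u)$ stochastically dominates a uniform variable on $[0,1]$. Averaging over the sites,
\begin{equation}\label{eq:t}
\E t_\iota\lesssim N2^{-J}\chi(16N2^{-J})\lesssim N2^{-J}\chi(N2^{-J}).
\end{equation}
Write $P_\pm=(1\pm g)\bar P$ with $\bar P=(P_++P_-)/2$, and use primes for the second twin. Under the two priors, $(O_\iota,O_\iota')$ has the densities $1+gg'$ and $1-gg'$ with respect to $\bar P\otimes\bar P'$. For $|x|\le1$ we have $x^2\le(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$. The squared Hellinger distance between these two laws is therefore at most
\[
2\int g^2\,d\bar P\int g'^2\,d\bar P'\le2t_\iota t_\iota' .
\]
Finally, $d_H^2$ is subadditive over products and dominates the squared total variation distance, and the sites of the two twins are independent. Summing over $\iota$ and over the pairs of twins, and using \eqref{eq:t}, we get
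\[
\eta_n^2\le n\sum_{\iota\in\mathcal S}(\E t_\iota)^2\lesssim nN^22^{-J}\chi(N2^{-J})^2 .\qedhere
\]
\end{proof}

\section*{Appendix C: Proof of the lemma in Section~\ref{sec:other}}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Let $\zeta_t$ denote a sum of $t$ independent uniform signs, and let $s\in\{0,\sqrt B\}$. With respect to the uniform law on $\{-1,1\}^t$, the marginal on $t$ coordinates has density $\PP(\zeta_{B-t}=s-x)/\PP(\zeta_B=s)$, where $x$ is the sum of these coordinates. Consider any sequence with $t\ge1$ and $t/B\to0$. Under the uniform law, $x/\sqrt B\to0$ in probability. By the de Moivre--Laplace local limit theorem, the density tends to one in probability, and hence in $L^1$ by Scheff\'e's lemma. Both marginals are therefore within $1/8$ of the uniform law when $t/B$ is small enough.
\end{proof}

\end{document}
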